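# On the Failure of Interval Bound Propagation Training at Certifiable Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) gave a convergence theorem for Interval Bound Propagation (IBP) training of a wide two-layer ReLU network with a fixed output layer. It requires an upper bound on the perturbation radius that no increase in width removes. Some bound is unavoidable, because at a large radius no network certifies the data. We ask whether this is the only obstruction, and show that it is not. For every $n\ge13$ we construct an open set of training problems with $n$ examples that a network of width $n-2$ certifies completely. On each of them, with probability tending to one as the width grows, gradient descent on the IBP loss never certifies more than seven examples. The cause is a self-sustained oscillation of two loss weights, which kills all the neurons needed to certify the other $n-7$ examples.

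## 1 Introduction

Certified robust training aims to produce networks whose predictions provably survive every small perturbation of the input. A basic method is Interval Bound Propagation (Mirman et al., 2018; Gowal et al., 2018), which bounds the worst-case margin by interval arithmetic and minimizes a loss of this bound.

Wang et al. (2022) began the convergence theory of IBP training. They consider a two-layer ReLU network of width $m$ with Gaussian first-layer weights, fixed output weights $\pm1/\sqrt m$, and the logistic loss. Their theorem gives zero certified training error when $m$ is large and the radius $\epsilon$ is below a data-dependent ceiling. They suggest that the ceiling may reflect a limitation of IBP training.

Such a limitation could come from expressivity or from optimization. Call a radius *certifiable* for a dataset if some two-layer network has zero IBP error at that radius. To separate the two possibilities we ask:

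> *At a certifiable radius, does IBP training succeed once the network is wide enough?*

A positive answer is plausible. A wide Gaussian network has neurons near every direction, including those used by a certifying network. Some of these neurons have large norm, so they stay near their directions for a long time. Nevertheless, the answer is negative. Our contributions are as follows.

- We construct certifiable problems on which the probability that IBP training succeeds tends to **zero** as $m\to\infty$. The certified error is at least $1-7/n$ at every iteration, for every step size up to one.
- The failure persists under small changes of the data and of the radius. On the same data, standard training succeeds, and so does IBP training at up to $0.4$ times the radius.
- We identify the mechanism. Two examples gain and lose their certificates over geometrically growing time intervals. Each phase destroys one kind of useful neuron, further into the Gaussian tail each time.

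**Notation.** We write $z^\pm=\max(\pm z,0)$ and $\|\cdot\|=\|\cdot\|_\infty$, and set $\operatorname{sign}(0)=0$. The change of a quantity in one step is denoted by $\Delta$.

## 2 Related Work

### 2.1 Certified Robust Training

The closest work is Wang et al. (2022), whose network, initialization and loss we adopt. We use none of their lemmas. Baader et al. (2020) prove universal approximation for interval-certified networks, and Mirman et al. (2022) give datasets that one hidden layer cannot certify. Both concern the existence of a certifying network.

On the training side, Shi et al. (2021) observe that IBP drives ReLUs to be inactive. Jovanović et al. (2022) study the continuity and sensitivity of relaxations, and Mao et al. (2024) study how training tightens IBP bounds. We know of no earlier proof that IBP training fails on a fixed certifiable dataset at all large widths.

### 2.2 Convergence of Standard Neural Network Training

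With the scaling used here, standard training of wide networks fits nondegenerate data while the weights stay near their initial values (Du et al., 2019; Ji and Telgarsky, 2020). In the mean-field scaling, global optimality has been proved under a hypothesis that the dynamics converge (Chizat and Bach, 2018; Wojtowytsch, 2020).

Holzmüller and Steinwart (2022) show that wide networks can fail when the biases start at zero, so that useful directions are absent from the start. Boursier and Flammarion (2025) show failure from a small initialization, where neurons align early and lose those directions. Our initialization has full support and lies in the regime where standard training succeeds.

Two ideas below have precedents. Cycles of geometrically growing length appear in the counterexamples of Shapley (1964) for fictitious play and of Rybko and Stolyar (1992) for queueing networks. Our argument for success at smaller radii uses the monotonicity familiar from orthogonally separable data (Phuong and Lampert, 2021).

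## 3 Preliminaries

### 3.1 Neural Networks and Certified Robust Training

The data are $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, and the network is $m^{-1/2}\sum_r a_r(\mathbf w_r^\top\mathbf x)^+$. We initialize $a_r\sim\operatorname{unif}\{\pm1\}$ and $\mathbf w_r\sim N(0,\mathbf I)$ independently, and keep the $a_r$ fixed. For $\ell_\infty$ perturbations of radius $\epsilon$, the IBP margin and loss are

$$\underline u_i=\frac1{\sqrt m}\sum_{r=1}^m y_ia_r\big(\mathbf w_r^\top\mathbf x_i-y_ia_r\epsilon\|\mathbf w_r\|_1\big)^+,\qquad \overline L=\sum_i\log(1+e^{-\underline u_i}).$$

Example $i$ is certified if $\underline u_i>0$. Its *weight* is $q_i=1/(1+e^{\underline u_i})$.

### 3.2 Gradient Descent

We run $\mathbf w_r\leftarrow\mathbf w_r-\eta\,\partial\overline L/\partial\mathbf w_r$ with $0<\eta\le1$. As in Wang et al. (2022), the ReLU has derivative $0$ at $0$.

Write $\mathbf x_i=\epsilon y_i(\mathbf 1+\mathbf s_i)$, $\mathbf v_r=a_r\mathbf w_r$ and $h=\eta\epsilon/\sqrt m$, and define

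$$g_i(\mathbf v)=(\mathbf 1+\mathbf s_i)^\top\mathbf v-\|\mathbf v\|_1=\sum_l s_{il}v_l^+-\sum_l(2+s_{il})v_l^-.\tag{1}$$

For a neuron of sign $a$, example $i$ is *friendly* if $y_i=a$ and *hostile* otherwise. The neuron *contributes* $g_i(\mathbf v)^+$ to a friendly example and $-g_i(\mathbf v)^-$ to a hostile one. Thus $\underline u_i$ is $\epsilon\sqrt m$ times the average contribution. The example is *active* on the neuron if the contribution is nonzero. Gradient descent becomes

$$\Delta v_l=h\sum_{i\text{ active}}q_i\,(1+s_{il}-\operatorname{sign}v_l).\tag{2}$$

## 4 Failure Analysis for IBP Training

**Theorem 1 (Failure at a certifiable radius).** *For every $n\ge13$ there are a dimension $d$, labels $y_1,\dots,y_n$, and an open set of instances $(\mathbf x_1,\dots,\mathbf x_n,\epsilon)$ with $\mathbf x_i\in(-1,1)^d$, in which every $\epsilon\in(0,1/2)$ occurs, such that each instance has the following properties.*

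1. *A network of width $n-2$ certifies all $n$ examples at radius $\epsilon$.*
2. *There are $n-7$ examples such that, with probability $1-O(m^{-1/4})$ over the initialization, IBP training at radius $\epsilon$ certifies none of them at any iteration, for any $\eta\in(0,1]$.*
3. *At any radius in $[0,0.4\epsilon]$, IBP training reaches zero certified error with probability tending to one as $m\to\infty$.*

By part 1, an open set of initializations already certifies the data at each width $m\ge n-2$. The success probability is therefore positive at every such width, and yet it tends to zero. The event in part 2 does not depend on $\eta$, so the conclusion also holds for every gradient flow trajectory obtained as a limit $\eta\to0$.

Our data differ from those of Wang et al. (2022) in two ways. The inputs are signed, whereas they normalize inputs to $[\epsilon,1]^d$. Also, perturbation boxes of the same class overlap, so their non-parallelism assumption fails. They use that assumption only to make the expected IBP Gram matrix positive definite, and this does hold for our data (Appendix A.1).

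The rest of this section proves the theorem from eight lemmas, whose proofs are in Appendix A.

### 4.1 The Training Set

Put $\rho=10^{12}n$, $\gamma=\rho^{-12}$ and $\Theta=\rho^7$. We then choose, in this order, $\alpha$ small, $\beta$ small, an integer $\xi$ large, $\delta$ small, and $m$ large. Constants in $O(\cdot)$ may depend on $n,\alpha,\beta,\xi$. In the deterministic estimates they do not depend on $\delta$, $m$, $\eta$, the time or the neuron.

**Examples.** There are $n-2$ *anchors*, indexed by $K=\{1,\dots,n-2\}$. Their labels are $y_k=1$ for $k\le4$ and $y_k=(-1)^k$ for $k\ge5$. Let $K_a=\{k:y_k=a\}$. The other two examples are the *switches* $A$ and $B$, both with label $-1$.

Some anchors have additional roles, and each role occurs in both classes.

| Anchors | Name | Role |
|---|---|---|
| $k\ge6$ | guards | will never be certified |
| $6,7$ | drains | cancel the growth caused by anchors of the other class |
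| $6,7,8,9$ | sweepers | remove unwanted coordinates |
| $10,11$ | feeders | make the failure permanent |

**Coordinates.** There are two disjoint blocks,

$$V_a=K_a\cup\{b_a,c_a\}\cup\bigcup_{k\in K_a}J_k,\qquad a=\pm.$$

Coordinate $k\in K$ is called *ray* $k$. The sets $J_k$ are disjoint and $|J_k|=\xi_k^2$, where $\xi_5=\xi$, $\xi_4=\rho^3\xi$, and $\xi_k=100\rho^6\xi$ otherwise. Hence $d\le\rho^{13}\xi^2$.

**Entries.** Define $\mu_k$ and $\nu_{ek}$ as the coefficients of the affine functions $\psi_k=\mu_k+\nu_{Ak}q_A+\nu_{Bk}q_B$ given by

$$\begin{aligned}
\psi_1&=\rho^3(1-q_A)-\rho-q_B,&\psi_2&=\rho^6(1-q_A)-\rho^2,\\
\psi_3&=\rho^3(1-q_B)-\rho-q_A,&\psi_4&=\rho^6(1-q_B)-\rho^2,\\
\psi_5&=-2+(q_A+q_B)/2,&\psi_6&=\rho^6(7-4q_A-4q_B),\\
\psi_7&=\rho^6(5q_A+5q_B-6),&\psi_k&=-\rho\quad(k\ge8).
\end{aligned}\tag{3}$$

The nominal vector $\mathbf s_k$ of an anchor with label $a$ is as follows. Lower rows override the first.

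| | Entries on $V_a$ | Entries on $V_{-a}$ |
|---|---|---|
| every anchor | $\alpha+\beta\mu_k$ at $k$; $-\frac12$ on $J_k\cup(K_a\setminus\{k\})$; $-\delta$ elsewhere | $-\beta\gamma$ at $c_{-a}$; $2\delta^4$ elsewhere |
| guard | $-\frac12$ on $V_a\setminus\{k\}$ | |
| drain | | $-\alpha$ on $K_{-a}$ |
| feeder | | $\beta\gamma$ at $b_{-a}$; $-\beta\gamma$ at $c_{-a}$; $-\delta^2$ elsewhere |

Switch $e$ has entry $\beta\nu_{ek}$ at each ray with $\nu_{ek}\neq0$. Its other entries are $-\delta$ on $V_-$ and $\delta^2$ on $V_+$.

The open set in Theorem 1 consists of all instances with $\epsilon\in(0,1/2)$ in which every $s_{il}$ differs from its nominal value by less than $\delta^4$. An entry with nominal value $-1/2$ is called *strong*.

**Lemma 1.** *Each of these instances is certified by a network of width $n-2$.*

The idea behind the construction is as follows. While the anchors have weight close to one, a neuron of sign $y_k$ on ray $k$ moves along it with velocity proportional to $\psi_k$, and it is lost if it reaches zero. Since $\psi_6+\psi_7>0$, any constant pair $(q_A,q_B)$ would let ray 6 or ray 7 grow forever. The same inequality makes the data certifiable. However, ray 6 shrinks when both switches have weight one, and ray 7 shrinks when either has weight zero. Rays 1–5 force these two situations to alternate.

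### 4.2 Dynamics of a Single Neuron

We measure time by $\tau$, with corresponding step $t=\lfloor\tau/(\beta h)\rfloor$. Regarding the weights as step functions of $\tau$, define

$$Y_k(\tau)=\int_0^\tau\psi_k,\qquad X_k(\tau)=\max_{\tau'\le\tau}\big(-Y_k(\tau')\big),\qquad Z_k=\max(X_k,\xi_k).$$

The anchors are *saturated* at a step if they all have weight at least $1-1/m$.

For a neuron of sign $a$, the coordinates in $V_a$ are its *own* and the others are *foreign*. Put

$$\omega=\|\mathbf v(0)\|+1,\qquad H=h+\delta^3\|\mathbf v\|.$$

The neuron is *clean* if all its foreign coordinates and all its negative parts $v_l^-$ are at most $12nH$. An own ray $k$ is *dead* if $v_k\le\Theta H+5nh$. The neuron is *$k$-locked* if $\sum_{l\in J_k}v_l(0)^+>\omega$.

**Lemma 2.** *Suppose all guards have weight at least $1/2$ before step $t$. If $ht\ge6\omega$, the neuron is clean at step $t$. If all its foreign rays start negative, they are at most $12nH$ at step $t$, whatever the value of $ht$.*

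**Lemma 3.** *Suppose the anchors are saturated before the step $t$ corresponding to $\tau$, and let $k$ be an own ray. At step $t$:*

*(a) If $X_k(\tau)\ge3\max(\omega,\delta\tau)$, the neuron is clean and ray $k$ is dead.*

*(b) Let the neuron be $k$-locked. If $ht\le5\omega/\alpha$, anchor $k$ is inactive. Otherwise the neuron is clean and ray $k$ is dead.*

*(c) Let the neuron be clean. If ray $k$ is dead, it contributes at most $h$ to anchor $k$. If all its own rays $l$ with $\nu_{el}\ne0$ are dead, it contributes $O(h)$ to switch $e$.*

We also need neurons that survive.

- A *$(k,R)$-seed*, for $k\le5$, has sign $y_k$, $v_k(0)\in[R,2R]$, $|v_l(0)|\le R$ for $l\ne k$, and $v_l(0)<0$ wherever $s_{kl}$ is strong.
- A *slow $R$-seed* of sign $a$ has $v_{c_a}(0)\ge R$, $\|\mathbf v(0)\|\le\xi R$, and $v_l(0)<0$ on $K\cup\{b_+,b_-\}$.

**Lemma 4.** *Suppose the anchors are saturated before the step corresponding to $\tau$. At that step:*

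*(a) Let $\max(\xi,\tau/100)\le R\le7\tau$. Assume $R\ge3X_k(\tau)$ if $k\le4$, and $R\ge6\tau$ if $k=5$. If $\nu_{ek}\ne0$, the contribution of a $(k,R)$-seed to switch $e$ has the sign of $\nu_{ek}$ and magnitude at least $\beta$.*

*(b) For $R=\lceil2n\gamma\tau\rceil+4$, a slow $R$-seed contributes at most $-\beta\gamma$ to every hostile anchor.*

### 4.3 Signs of the IBP Margins

**Lemma 5.** *With probability $1-O(m^{-1/4})$, the initialization satisfies $\max_r\omega_r\le3\sqrt{\log m}$ and the following bounds.*

*(a) For all $R\ge\xi$, $\frac1m\sum_r\omega_r\mathbb 1(\omega_r>R/3)\le e^{-R^2/30}+m^{-1/3}$.*

*(b) For all $k$, $\frac1m\sum_r\omega_r\mathbb 1(r\text{ is not }k\text{-locked})\le e^{-\xi_k^2/30}+m^{-1/3}$.*

*(c) For all integers $4\le R\le\sqrt{\log m}$, the fraction of slow $R$-seeds of each sign is at least $2^{-n-2}e^{-R^2}-m^{-1/3}$. If also $R\ge3\xi_k$, the fraction of $(k,R)$-seeds is at least $e^{-R^2}-m^{-1/3}$.*

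We work on this event from now on, and set $T=\sqrt{\log m}/13$. Comparing the Gaussian tails determines the signs of the margins.

**Lemma 6.** *Let $\tau\le T$, and suppose the anchors are saturated before the corresponding step. If $Z_k(\tau)\ge\rho^{-11}\tau$, then $\underline u_k\le-\log m$ at that step. If $\tau\ge\xi$, each switch $e$ obeys two rules.*

- ***On.*** *If $Z_7(\tau)\ge\tau$, and $Z_k(\tau)\le\tau/100$ for some $k\le4$ with $\nu_{ek}<0$, then $q_e\ge1-1/m$.*
- ***Off.*** *If $Z_k(\tau)\ge100\tau$ for every $k$ with $\nu_{ek}<0$, then $q_e\le1/m$.*

### 4.4 Oscillation and Permanent Failure

The two rules leave the weights unspecified during transitions. They nevertheless force an oscillation that depletes every ray.

**Lemma 7.** *Suppose both rules hold on $[\xi,\tau)$. Then $Z_k(\tau)\ge\rho^{-11}\tau$ for every $k$. If $\tau\ge\rho^{10}\xi$, then also $X_k(\tau)\ge\rho\tau$ for every $k\ge6$.*

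After time $T$ we no longer control the switches. The last lemma shows that this does not matter.

**Lemma 8.** *Suppose the anchors are saturated up to time $T$. Suppose also that throughout $[T/2,T]$ every neuron is clean and all its own rays $k\ge6$ are dead. Then no guard is ever certified.*

### 4.5 Proving the Main Theorem

Part 1 is Lemma 1.

For part 2, we show by induction that the anchors are saturated at every step $t$ with $\tau=\beta ht\le T$. If this holds before step $t$, Lemma 6 gives both rules on $[\xi,\tau)$. Lemma 7 then gives $Z_k(\tau)\ge\rho^{-11}\tau$ for all $k$. By Lemma 6, $\underline u_k\le-\log m$, so $q_k\ge1-1/m$ at step $t$.

For $\tau\in[T/2,T]$ and $k\ge6$, Lemma 7 now gives $X_k(\tau)\ge\rho\tau\ge3\max(\omega_r,\delta\tau)$ for every neuron $r$. Lemma 3(a) supplies the remaining hypotheses of Lemma 8. Hence none of the $n-7$ guards is ever certified.

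For part 3, let the radius be $\epsilon'\le0.4\epsilon$. Then $g_i$ is replaced by $(\mathbf 1+\mathbf s_i)^\top\mathbf v-(\epsilon'/\epsilon)\|\mathbf v\|_1$. Since $1+s_{il}>0.49$, this function increases in every coordinate, and every update increases or preserves every coordinate. So all margins are nondecreasing.

With probability at least $1-2(1-2^{-d-1})^m$, there is a neuron of each sign that starts with all coordinates of $\mathbf v$ positive. Its friendly examples remain active forever. Consequently $\underline u_i$ increases by at least a fixed positive amount at each step where $\underline u_i\le0$. All margins therefore become positive in finitely many steps. ∎

## 5 Conclusion

The existence of a certifying network does not guarantee that IBP training of a wide two-layer network with a fixed output layer will find one. On an open set of problems, increasing the width drives the success probability to zero, although standard training succeeds on the same data.

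Our constants are very large, so the theorem rules out a general guarantee and does not describe typical datasets. It leaves open whether such an example exists with nonnegative inputs.

## References

- M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
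- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- N. Jovanović, M. Balunović, M. Baader, M. Vechev. On the paradox of certified training. TMLR, 2022.
- Y. Mao, M. N. Müller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR, 2024.
- M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235; journal version in TMLR, 2022.
- M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
- M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
- A. Rybko, A. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. Problems of Information Transmission, 1992.
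- L. Shapley. Some topics in two-person games. Advances in Game Theory, 1964.
- Z. Shi, Y. Wang, H. Zhang, J. Yi, C.-J. Hsieh. Fast certified robust training with short warmup. NeurIPS, 2021.
- Y. Wang, Z. Shi, Q. Gu, C.-J. Hsieh. On the convergence of certified robust training with interval bound propagation. ICLR, 2022. arXiv:2203.08961.

## Appendix A: Proof of Lemmas

The positive entries in each row and each column of $(s_{il})$ sum to at most $2\alpha$. Equations (1) and (2) give four facts that we use throughout.

- **(F1)** We have $|\Delta v_l|\le3nh$ and $|\Delta H|\le3n\delta^3h$. If $v_l\le0$, every active example pushes $v_l$ up.
- **(F2)** We have $v_l(t)\le\max(v_l(0),3nh)+2\alpha ht$. Here $2\alpha$ can be replaced by the sum of the positive entries $s_{il}$ of those examples that have been active.
- **(F3)** If $s_{il}$ is strong, coordinate $l$ adds at most $-|v_l|/3$ to $g_i$. A negative coordinate always adds at most $-|v_l|$.
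- **(F4)** Let $i$ be active, $q_i\ge1/2$, and $s_{il}$ strong. Then $\Delta v_l\le-h/5$ if $v_l>0$, and $\Delta v_l\ge h/5$ if $v_l\le0$.

We write $t_*=\lceil6\omega/h\rceil$, so that $ht_*\le7\omega$.

### A.1 Proof of Lemma 1

For each $k\in K$, take a neuron of sign $y_k$ whose only nonzero coordinate is $v_k=M_k$. Set $M_6=1$, $M_7=1+6.5\beta\rho^6/\alpha$, and $M_k=\beta/n$ otherwise. Up to errors $O(\delta)$, the total contributions are at least

- $\alpha+7\beta\rho^6-\alpha M_7-\alpha\beta=\beta\rho^6/2-\alpha\beta$ for anchor 6;
- $(\alpha-6\beta\rho^6)M_7-\alpha-\alpha\beta=\beta\rho^6/2-39\beta^2\rho^{12}/\alpha-\alpha\beta$ for anchor 7;
- $\beta\rho^6(5M_7-4-\beta)$ for each switch;
- $(\alpha+\beta\mu_k)\beta/n$ for each other anchor $k$.

All of these are positive. ∎

We also verify the claim about the Gram matrix. In the open positive orthant, the gradient of the contribution to example $i$ jumps by $\pm\mathbf s_i$ across the hyperplane $\mathbf s_i^\top\mathbf v=0$ and is locally constant elsewhere. Each $\mathbf s_i$ has entries of both signs, and no two are proportional. So these hyperplanes are distinct and meet the orthant, and no nontrivial combination of the gradients vanishes almost everywhere. This is the argument of Du et al. (2019).

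### A.2 Proof of Lemma 2

Call $|v_l|$ the size of a foreign coordinate and $v_l^-$ the size of an own coordinate. Let $\Phi$ be the largest size. Suppose $\Phi>8nH$, and consider a coordinate $l$ of size at least $\Phi/2$.

One of the two hostile sweepers has index $j\ne l$. Its entry at $l$ is strong if $l$ is foreign. Apart from $s_{jj}$, which sits on a foreign ray, its entries are at most $3\delta^4$. By (F3),

$$g_j\le2\alpha\Phi+\alpha H-\Phi/6<0.$$

So $j$ is active, and coordinate $l$ moves toward zero by between $h/5$ and $3nh$. Every other coordinate ends with size at most $\Phi/2+3nh\le\Phi-nh$.

Thus $\Phi-8nH$ falls by at least $h/6$ whenever it is positive, and it never rises by more than $4nh$. It is therefore at most $4nh$ once $ht\ge6\omega$. For the second claim, apply the same argument to the largest positive part of a foreign ray, which starts at zero. ∎

### A.3 Proof of Lemma 3

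Let $f=v_k-\Theta H$. We first prove three one-step statements.

**(R1)** *Suppose the foreign rays are at most $12nH$, the hostile drain has weight at least $1/2$, and $f>0$. Then the drain is active. If anchor $k$ is inactive, then $\Delta v_k\le-\alpha h/3$ and $\Delta f\le-\alpha h/4$.*

The drain has $g\le24n\alpha H+\alpha H-\alpha v_k/2<0$. The positive entries of column $k$ other than $s_{kk}$ sum to at most $11\beta\rho^6$. This proves (R1).

**(R2)** *Suppose the neuron is clean, $v_k\le2\Theta H$, and anchor $k$ is active. Then $H\le2h$, $g_k\le h$, and $|v_l|\le h/20$ wherever $s_{kl}$ is strong.*

The positive terms of $g_k$ sum to at most $5\alpha\Theta H$. Every entry of $\mathbf s_k$ on the own block other than $s_{kk}$ is at most $-\delta/2$. So $g_k>0$ forces $\|\mathbf v\|=O(H/\delta)$. Then $H\le h+O(\delta^2H)$, which gives $H\le2h$ and $g_k\le h$. By (F3), $|v_l|\le30\alpha\Theta h\le h/20$.

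**(R3)** *If the neuron is clean, the anchors are saturated, and $f>0$, then $\Delta v_k\le\beta h(\psi_k+\delta)$.*

If anchor $k$ is inactive, this follows from (R1). Otherwise $g_k>0$ gives $\|\mathbf v\|=O(v_k/\delta)$. A switch with $\nu_{ek}<0$ is hostile, and it is active because

$$g_e\le-\beta v_k/2+72n\beta\rho^6H+O(\delta v_k)<0.$$

The drain is also active. Summing in (2) gives $\Delta v_k\le h(\beta\psi_k+\alpha/m+O(\delta^2))$, which proves (R3).

**No regrowth.** Suppose $f\le0$ at some step from $t_*$ on. We claim that $f\le5nh$ afterwards, as long as the anchors are saturated. An excursion of $f$ above zero starts at height at most $4nh$. While $0<f\le\Theta H$, anchor $k$ cannot be active at two consecutive steps. Indeed, (R2) would put any coordinate of $J_k$ in $[-h/20,h/20]$ at both steps, contradicting (F4). An active step raises $f$ by at most $\alpha h/8$, by (R3). An inactive step lowers it by at least $\alpha h/4$. The claim follows.

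**(a)** Through step $t_*$ we have $v_k\le1.1\omega$ and $|Y_k|\le\omega/10$. The maximum defining $X_k(\tau)$ is therefore attained later, and the neuron is clean by Lemma 2. If $f$ stayed positive from $t_*$ until the step of that maximum, summing (R3) would give

$$v_k\le1.2\omega-X_k(\tau)+\delta\tau+O(h)<0.$$

This is a contradiction. So $f\le0$ at some such step, and the ray remains dead.

**(b)** While $ht\le5\omega/\alpha$, every coordinate is at most $11\omega$ by (F2). So the positive terms of any $g_i$ sum to at most $22\alpha\omega$.

Only anchor $k$ and the friendly guards have entries below $-2\delta$ on $J_k$. Until one of them is active, $\sum_{l\in J_k}v_l^+\ge\omega-O(\delta\omega)\ge\omega/2$. Each of them then has $g_i\le22\alpha\omega-\omega/6<0$. By induction they are inactive throughout this period.

By (R1), $f$ reaches zero at a step from $t_*$ on with $ht\le7\omega+4.4\omega/\alpha+h\le5\omega/\alpha$. The ray then remains dead.

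**(c)** The first claim is part of (R2). For the second, a friendly switch has entries at most $-\delta/2$ on all remaining own coordinates, so $g_e\le O(H)-\delta\|\mathbf v\|/2\le O(h)$. A hostile switch has entries at least $\delta^2/2$ there, so $g_e\ge\delta^2\|\mathbf v\|/2-O(H)\ge-O(h)$. ∎

### A.4 Proof of Lemma 4

In both parts, $ht=O(R)$ and $\|\mathbf v\|=O(R)$ up to time $\tau$. Hence $H=O(\delta R)$. Entries of size $O(\delta)$ change the coordinates and the values $g_i$ by $O(\delta R)$ in total.

**(a)** Here $ht_*\le15R$. We show by simultaneous induction that $v_k\ge R/2$, that no other friendly anchor is active, and that anchor $k$ is active from $t_*$ on.

The coordinates where $s_{kl}$ is strong start negative. By (F2), they stay at most $O(\delta R)$, with one exception: if $k=5$, the switches may raise $v_7$ to $150\beta\rho^6R+O(\delta R)$ before $t_*$. From $t_*$ on, (F4) keeps $v_7$ below this bound.

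The foreign coordinates are at most $3R$. Every other friendly anchor therefore has $g_i\le6\alpha R-R/6<0$. From $t_*$ on the neuron is clean, and

$$g_k\ge\alpha R/4-76\beta\rho^6R-O(\delta R)>0.$$

Before $t_*$, $v_k$ loses at most $30\alpha R\le R/20$. Afterwards $\Delta v_k\ge\beta h(\psi_k-\delta)$ for $k\le4$, since $\nu_{ek}\le0$. For $k=5$ we have $\Delta v_5\ge-\beta h(2+\delta)$. The further loss is at most $R/3+R/20+\delta\tau$, where $R/20$ bounds $|Y_k|$ at step $t_*$. So $v_k\ge R/2$, which closes the induction.

By (F4), the exceptional coordinate $v_7$ is $O(h)$ once $ht\ge16R$, which happens before time $\tau$. Thus $g_e=\beta\nu_{ek}v_k+O(\delta R)$. The claim follows from $|\nu_{ek}|\ge1/2$.

**(b)** The foreign rays are at most $12nH$ by Lemma 2. Suppose no friendly guard has been active so far. Then

$$v_{c_a}\ge R-(n-2)\gamma\tau-O(\delta R)\ge R/2.$$

The own rays $k\ge6$ are dead by (R1), and $v_{b_{-a}}\le O(\delta R)$ by (F2). Each friendly guard thus has $g_i\le O(\delta R)-R/6<0$, so none ever becomes active.

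Also $v_{b_a}\le\gamma\tau+O(\delta R)\le R/10$. Every hostile anchor therefore has $g_i\le\beta\gamma(R/10-R/2)+O(\delta R)\le-\beta\gamma$. ∎

### A.5 Proof of Lemma 5

The vectors $\mathbf v_r(0)$ are standard Gaussian and independent of the signs, so $\Pr(\omega>x)\le2de^{-(x-1)^2/2}$ for $x\ge1$. A union bound gives the claim on $\max_r\omega_r$. Since $d\le\rho^{13}\xi^2$, the following estimates hold for large $\xi$.

For (a), $\mathbb E[\omega\mathbb 1(\omega>x)]\le e^{-x^2/3}$ whenever $x\ge\xi/4$. We take $x=\lfloor R/3\rfloor$. Only integers $x\le3\sqrt{\log m}$ need to be considered.

For (b), let $D=\xi_k^2$. A standard Gaussian exceeds $1/2$ with probability above $0.3$. By Hoeffding's inequality, $\sum_{l\in J_k}v_l(0)^+\ge D/20$ except with probability $e^{-0.08D}$. Also $\Pr(\omega\ge D/20)\le e^{-0.08D}$. Cauchy–Schwarz bounds the expectation in (b) by $e^{-D/30}$.

For (c), a $(k,R)$-seed requires $v_k(0)\in[R,2R]$, at most $n+R^2/9$ sign conditions, and size conditions of probability at least $1/2$. Its probability is at least $e^{-R^2}$. In the same way, a slow seed of a given sign has probability at least $2^{-n-2}e^{-R^2}$.

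We have used $O(\sqrt{\log m})$ empirical means of variables with bounded variance. By Chebyshev's inequality, each is within $m^{-1/3}$ of its expectation except with probability $O(m^{-1/3})$. A union bound completes the proof. ∎

### A.6 Proof of Lemma 6

By (F1), every contribution has magnitude at most $\Lambda\omega$, where $\Lambda=9nd(1+\tau)/\beta$.

If $Z_k=\xi_k$, let $E_k$ be the set of neurons that are not $k$-locked. Otherwise let $E_k=\{r:\omega_r>Z_k/3\}$. By Lemma 5,

$$\frac1m\sum_{r\in E_k}\omega_r\le e^{-Z_k^2/30}+m^{-1/3}.$$

**Anchors.** By Lemma 3, each friendly neuron outside $E_k$ contributes at most $h$. With $R=\lceil2n\gamma\tau\rceil+4$, Lemmas 4(b) and 5(c) bound the average contribution to anchor $k$ from above by

$$\Lambda e^{-Z_k^2/30}-\beta\gamma2^{-n-2}e^{-R^2}+O(m^{-1/3}\sqrt{\log m}).$$

Since $Z_k\ge\max(\xi,\rho^{-11}\tau)$, we have $R\le Z_k/10$ and $\Lambda\le\rho^{26}Z_k^3/\beta$. For large $\xi$, the first term is at most half the magnitude of the second. Since $\tau\le T$, we also have $e^{-R^2}=\Omega(m^{-1/4})$. Therefore $\underline u_k\le-\Omega(\epsilon m^{1/4})\le-\log m$.

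**Switches.** A neuron with $\omega\le100\tau$ has $ht>5\omega/\alpha$, so it is clean. In each rule below, the rays of the class being bounded above have $Z_k\ge\tau$. By Lemma 3, a neuron of that class contributes $O(h)$ to switch $e$ unless $\omega>100\tau$ or it lies in $E_k$ for an own ray with $\nu_{ek}\ne0$.

For the *on* rule, this bounds the friendly neurons, since $Z_5,Z_7\ge\tau$. Use the $(k,\lceil3\tau/100\rceil)$-seeds on the hostile side. The average contribution is at most

$$3\Lambda e^{-\tau^2/30}-\beta e^{-\tau^2/1000}+O(m^{-1/3}\sqrt{\log m}).$$

For the *off* rule, it bounds the hostile neurons. Use the $(5,\lceil6\tau\rceil)$-seeds on the friendly side. The average contribution is at least

$$\beta e^{-40\tau^2}-5\Lambda e^{-300\tau^2}-O(m^{-1/3}\sqrt{\log m}).$$

In both cases the seed term dominates, because $\tau\ge\xi$, $\Lambda\le\rho^{14}\tau^3/\beta$ and $e^{-40T^2}\ge m^{-1/4}$. So $\underline u_e\le-\log m$ in the first case and $\underline u_e\ge\log m$ in the second. ∎

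### A.7 Proof of Lemma 7

Say that switch $e$ is on if $q_e\ge1-1/m$ and off if $q_e\le1/m$. The rays with $\nu_{Ak}<0$ are $1,2,3,6$, and those with $\nu_{Bk}<0$ are $1,3,4,6$. Put $F_e(\tau)=\int_0^\tau(1-q_e)$. By (3),

$$\begin{gathered}\rho^3F_A-2\rho\tau\le Y_1\le\rho^3F_A-\rho\tau,\qquad Y_2=\rho^6F_A-\rho^2\tau,\\ Y_6=\rho^6(4F_A+4F_B-\tau),\qquad Y_7=\rho^6(4\tau-5F_A-5F_B).\end{gathered}$$

Hence $X_1\le2\rho\tau$ and $X_2\le\rho^2\tau$. Since $X_k$ cannot increase while $Y_k\ge0$,

$$Z_1\text{ is constant while }\tau\le\rho^2F_A/2,\qquad Z_2\text{ is constant while }\tau\le\rho^4F_A.\tag{4}$$

All of this remains true after exchanging $(A,1,2)$ with $(B,3,4)$.

Let $\sigma_0=\rho^6\xi$. Call $\sigma\ge\sigma_0$ an *$A$-checkpoint* if

1. $F_A(\sigma)\ge0.9\sigma$;
2. $Z_1(\sigma)\le3200\sigma$ and $Z_2(\sigma)\le3200\rho\sigma$;
3. $Z_4(\sigma)\le\sigma/100$ and $\rho^{-3.5}\sigma\le F_B(\sigma)\le\rho^{-2.5}\sigma$.

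Define $B$-checkpoints by the same exchange. At any checkpoint, condition 1 gives $X_7(\sigma)\ge\rho^6\sigma/2$.

**The first checkpoint.** Suppose the rules hold on $[\xi,\sigma_0)$. Recall that $\xi_k=100\sigma_0$ for $k\ne4,5$. So $A$ is off on this interval, which gives condition 1. By (4), $X_1$ and $X_2$ do not increase after $2\xi$, which gives condition 2.

Switch $B$ is off on $[\xi,\rho^3\xi/100]$. So $F_B(\tau)\ge\min(\tau,\rho^3\xi/100)/3$ for $\tau\ge2\xi$. By (4), $Z_4=\rho^3\xi$ up to $\sigma_0$, and thus $B$ is on from $100\rho^3\xi$. Therefore $F_B(\sigma_0)\in[\rho^3\xi/300,\,101\rho^3\xi]$. This gives condition 3, so $\sigma_0$ is an $A$-checkpoint.

**From one checkpoint to the next.** Let $\sigma$ be an $A$-checkpoint, and suppose the rules hold on $[\sigma,\rho^4\sigma)$. On this interval $Z_7\ge\tau$. Put $\kappa=320000$, so that $\kappa\le\sqrt\rho$.

*Switch $A$ turns on.* By (4), $Z_1$ is constant until $0.45\rho^2\sigma$ and $Z_2$ is constant until $0.9\rho^4\sigma$. Ray 1 keeps $A$ on during $[\kappa\sigma,0.45\rho^2\sigma]$, and ray 2 does so during $[\kappa\rho\sigma,0.9\rho^4\sigma]$. These intervals overlap. Set $p=F_A(\kappa\sigma)\in[0.9\sigma,\kappa\sigma]$. Then

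$$p\le F_A\le1.1p\quad\text{on }[\kappa\sigma,0.9\rho^4\sigma].$$

*Switch $B$ stays on.* By condition 3 and (4), ray 4 keeps $B$ on during $[\sigma,\sqrt\rho\,\sigma]$. Ray 1 keeps it on from $\kappa\sigma$ until $\tau_1=\rho^2p/2$, again by (4). Hence $F_B(\tau_1)\le2\rho^{-2.5}p$. The formulas for $Y_k$ give

$$X_3(\tau_1),\,X_4(\tau_1)\ge\rho^3p/4,\qquad X_6(\tau_1)\ge\rho^8p/4.\tag{5}$$

*Switch $B$ turns off.* Let $\sigma'=\rho^3p/400$, which lies in $[2\sigma,0.9\rho^4\sigma]$. On $[2\rho^2p,\sigma']$ we have $Z_1\ge\rho\tau-1.1\rho^3p\ge100\tau$. Together with (5), this shows that $B$ is off there. So $F_B(\sigma')\ge0.9\sigma'$, and $F_B(\tau)\ge\tau/3$ on $[4\rho^2p,\sigma']$.

By (4), $Z_3$ and $Z_4$ are constant on the last interval. Using $\xi_k\le100\sigma_0$, we obtain

$$Z_3(\sigma')\le3200\sigma',\qquad Z_4(\sigma')\le1600\rho\sigma'.$$

Finally, $Z_2(\sigma')\le3200\rho\sigma\le\sigma'/100$, and $F_A(\sigma')$ lies between $400\rho^{-3}\sigma'$ and $440\rho^{-3}\sigma'$. So $\sigma'$ is a $B$-checkpoint. By (5), at time $\sigma'$ we have $X_3,X_4\ge\sigma'$ and $X_6\ge\rho^5\sigma'$. The same argument leads from a $B$-checkpoint to an $A$-checkpoint.

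**The lower bounds.** We always have $X_5\ge\tau$, and $X_k=\rho\tau$ for $k\ge8$. If $\tau\le\rho^{14}\xi$, the bound $Z_k\ge\rho^{-11}\tau$ for the other rays follows from $\xi_k\ge\rho^3\xi$.

For $\tau\ge\sigma_0$, construct checkpoints until $\sigma_j\le\tau<\rho^4\sigma_j$. If $\tau\ge\rho^{10}\xi$, then $j\ge1$ and $X_6,X_7\ge\rho^5\sigma_j\ge\rho\tau$. If $\tau\ge\rho^{14}\xi$, then $j\ge2$ and $X_1,\dots,X_4\ge\sigma_{j-1}\ge\rho^{-8}\tau$. ∎

### A.8 Proof of Lemma 8

Consider a clean neuron of sign $a$ whose own rays $k\ge6$ are dead, at steps where all guards have weight at least $1/2$. Write $S=v_{b_a}$. If no example is active, the neuron never moves or contributes again, and we call it *frozen*. By (R2), a friendly guard can be active only if $|S|\le h/20$. We will show that the neuron either freezes or eventually keeps $S\ge h/4$.

**(P1)** *If both hostile sweepers are inactive, then so are all friendly examples and both switches.*

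Let the sweepers be $j$ and $j'$. Inactivity gives $v_{j'}^+/3\le2\alpha v_j^++O(\delta^4\|\mathbf v\|)$, and the same with $j$ and $j'$ exchanged. So $v_j^+$ and $v_{j'}^+$ are $O(\delta^4\|\mathbf v\|)$. Inactivity of the drain then gives this bound for all foreign coordinates, negative parts and own rays.

Thus, unless $\mathbf v=0$, the norm $\|\mathbf v\|$ is attained at a positive own coordinate that is not a ray. On all such coordinates, friendly examples have entries at most $-\delta/2$ and hostile switches have entries at least $\delta^2/2$. This proves (P1).

**(P2)** *If $S\le h$ at two consecutive steps and a hostile sweeper is active at the first, then the hostile feeder is active at one of them.*

Suppose $S\le h$ and the feeder is inactive. The positive terms of its $g$ sum to at most $25n\alpha H$, and its remaining entries are at most $-\delta^2/2$. So $\|\mathbf v\|=O(H/\delta^2)$ and $H\le2h$. By (F3), the rays of both hostile sweepers lie in $[-h/20,h/20]$. An active sweeper moves the ray of the other by at least $h/5$, so this cannot hold at both steps.

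**Change of $S$.** Consider a run of consecutive steps with $0<S\le h$ at which no friendly guard is active. Every hostile example has an entry of at least $\delta^4$ at $b_a$. Friendly examples lower $S$ by at most $2n\delta h$ per step.

By (P1) and (P2), each step with an active friendly example, except possibly the last step of the run, coincides with or is followed by a step with an active feeder. The feeder adds at least $\beta\gamma h/3$, which far exceeds the losses of two steps. Therefore

$$S\text{ loses at most }2n\delta h\text{ over the run.}\tag{6}$$

At every step where the neuron is not frozen, (P1) shows that some hostile anchor is active. While the anchors are saturated, a run of $N$ such steps therefore raises $S$ by at least $N\delta^4h/2-2n\delta h$.

**Reaching $S\ge h/2$.** Start at time $T/2$, and suppose the neuron does not freeze by time $T$. While $S\le0$, it rises by at least $0.9h$ per step. Initially $S\ge-12nH$, and $H=h+O(\delta^3T)$. So $S$ becomes positive before time $3T/4$. Within $O(\delta^{-4})$ further steps, either $S\ge h/2$ or a friendly guard is active.

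In the second case, $0<S\le h/20$ and $H\le2h$ by (R2). Let $G\ge3$ be the number of friendly guards. The next value of $S$ lies in $[-0.52Gh,-0.4h]$. By (F3), all hostile guards are then active, and there are at least $G-1$ of them. One more step gives

$$S\ge-0.52Gh+1.9(G-1)h\ge h.$$

So every neuron freezes or reaches $S\ge h/2$ before time $T$.

**Staying there.** Once $S\ge h/2$, the following three statements persist together for as long as the guards have weight at least $1/2$.

- The neuron is clean, by Lemma 2.
- We have $S\ge h/4$, so no friendly guard is active. Indeed, a step from $S>h$ loses at most $2n\delta h$. Each run with $S\le h$ therefore starts at $S\ge h/2$, and (6) applies.
- The own rays $k\ge6$ are dead, by (R1).

Under these conditions, no neuron contributes positively to a guard. Each guard therefore has $\underline u_k\le0$, and so $q_k\ge1/2$. This closes an induction over all steps after time $T$. Up to time $T$, saturation already gives $\underline u_k<0$. ∎
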